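# Unbiased errors can erase but cannot forge branches of a cell lineage tree under the infinite sites model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quartet methods consistently estimate cell lineage trees when mutations follow the infinite sites model and errors strike cells independently at common rates. We ask how much of this guarantee comes from the errors being *unbiased* and how much from their being *independent*. We keep the infinite sites model, with i.i.d. mutations, but assume only that cells with the same true state are exchangeable in the data for each mutation. Our main result is that the trees able to explain such data are exactly the refinements of one tree. That tree is the model tree with an explicitly characterized set of branches contracted. Counting quartets need not find it. With independent missingness, no dependence among errors creates an anomalous quartet if the false positive and false negative rates sum to less than 1/2, and this constant is sharp. We give a consistent estimator of the minimal tree that needs no error model and, with any prescribed confidence, returns no false branch at any sample size. It is not polynomial-time in general. Under independent errors at fixed positive rates, it recovers a clade of any size from the minimax number of mutations, up to logarithmic factors. This last result assumes that no other nontrivial clade is more likely to carry a mutation and that logarithmically many cells lie outside the clade.

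## 1 Introduction

The mutations shared by tumor cells record their ancestry, but single-cell sequencing reports these mutations with many errors. In a standard model, each mutation arises once on a possibly non-binary tree, and each entry of the mutation matrix is then flipped or hidden independently. Han and Molloy (2023) call this the infinite sites plus unbiased error and missingness (IS+UEM) model. They proved that it has no anomalous quartets unless the two error rates sum to 1. As a result, a Maximum Quartet Support Supertree (MQSS) eventually contains every true branch. The guarantee is special to the method: triplets can be anomalous, and minimizing the number of corrected entries is inconsistent (Satas et al. 2026).

The UEM model combines two assumptions. One is that errors favor no particular cell. The other is that errors are independent, with rates that never change. Many features of sequencing respect the first and violate the second. Loci differ in quality, contamination grows with the frequency of a mutation, and joint variant callers let the reads of one cell affect the call in another. *What can be learned about the tree if all we know about the errors is that they are unbiased?*

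We have not found this question in the literature, although our approach has clear antecedents. Linear invariants protect against unknown mixtures of substitution processes (Lake 1987; Casanellas and Steel 2017). Allman et al. (2023) derive invariants from the exchangeability of taxa in ultrametric trees and prove generic identifiability. The ABBA–BABA and $f_4$ statistics measure the overlap of two paths in a tree (Green et al. 2010; Patterson et al. 2012). Bandelt and Steel (1995) showed that a tree can be recovered from path lengths even when its nonzero branch lengths have arbitrary signs. We apply the path-overlap idea to the distribution of a whole matrix column, by swapping two pairs of cells and keeping all other cells in view.

Our main result (Theorem 1) determines, with no genericity assumption, which trees can explain the data. Unbiased errors may erase a branch, and we say exactly when. They never make a false branch necessary. Theorem 2 gives the sharp range of error rates in which quartet *counts* remain reliable under arbitrary dependence. Theorem 3 gives a consistent estimator of the unerased branches that also controls false positive branches, which the guarantee for MQSS does not. Theorem 4 returns to IS+UEM. Under the conditions listed in the abstract, it shows that giving up the error model costs only logarithmic factors.

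## 2 Preliminaries

### 2.1 Trees and Quartets

Let $X$ be a set of $n\ge4$ cells. Trees are unrooted, have leaf set $X$, and have no vertices of degree two. Polytomies are allowed, and sampled ancestors are represented as leaves. We identify a branch with its bipartition $A|B$ and call it *internal* if $|A|,|B|\ge2$. A tree *refines* $T$ if it has every branch of $T$.

A tree *displays* the quartet $ab|cd$ if its paths from $a$ to $b$ and from $c$ to $d$ share no vertex. The path joining these two is the *middle path*, and we call the quartet *short* if this is a single branch. The *alternatives* to a quartet are the other two quartets on the same cells.

A bipartition $A|B$ with $|A|,|B|\ge 2$ is a branch if and only if the subtrees spanned by $A$ and $B$ are disjoint. Equivalently, every quartet $aa'|bb'$ with $a,a'\in A$ and $b,b'\in B$ is displayed. We call these the quartets *across* $A|B$. The next lemma is standard.

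**Lemma 1.** *The quartets displayed by a tree are the closure of its short quartets under the rule*
$$aa'|bz\ \text{ and }\ aa'|b'z\quad\Longrightarrow\quad aa'|bb'. \tag{1}$$

*Proof.* The rule is valid because the path from $b$ to $b'$ lies in the union of the paths from $b$ and $b'$ to $z$. Conversely, suppose the middle path of a displayed quartet $aa'|bb'$ has an inner vertex. Leave the path at that vertex and continue to a leaf $z$. Both premises of (1) are displayed and have shorter middle paths, so induction applies. □

### 2.2 Mutations and Unbiased Errors

A *side* of a tree $N$ is $\emptyset$, $X$, or one part of a branch of $N$. Under the infinite sites model, the set of *carriers* of a mutation is a side, wherever the root lies.

The data form an $n\times k$ matrix with entries in a finite or countable set $\Sigma$. Entries might be calls in $\{0,1,?\}$ or raw read counts. The columns $D_1,\dots,D_k$ are i.i.d. with distribution $P$ on $\Sigma^X$. A function on $\Sigma^X$ is *$C$-symmetric* if it is unchanged by every permutation of the cells that maps $C$ to itself.

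**Definition 1.** *A tree $N$ explains $P$ under unbiased errors if*
$$P=\sum_{C\text{ a side of }N}p_C\,Q_C,$$
*where the $p_C\ge0$ sum to 1 and each $Q_C$ is a $C$-symmetric probability distribution.*

Here $p_C$ is the probability that a mutation has carrier set $C$, and $Q_C$ is the distribution of its observed column. Errors and missingness may be arbitrarily dependent within a column. The $Q_C$ for different $C$ need not be related. The definition is preserved when columns are processed or discarded, one at a time, by any rule that ignores cell labels.

IS+UEM is the case in which $\Sigma=\{0,1,?\}$ and every $Q_C$ has independent entries. Their distribution is $F_1$ in carriers and $F_0$ elsewhere, where
$$F_0=\big((1-\gamma)(1-\alpha),\,(1-\gamma)\alpha,\,\gamma\big),\qquad F_1=\big((1-\gamma)\beta,\,(1-\gamma)(1-\beta),\,\gamma\big).$$
The parameters $\alpha$, $\beta$ and $\gamma<1$ are the false positive, false negative and missingness rates.

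## 3 No forged branches under unbiased errors

Suppose that $N$ explains $P$. For a branch $e=A|B$, put $\mu_e=p_AQ_A+p_BQ_B$, which is $A$-symmetric. Then $P=\mu_0+\sum_e\mu_e$, where $\mu_0$ is invariant under all permutations.

Let $\tau_{ab}$ act on functions on $\Sigma^X$ by exchanging the entries of cells $a$ and $b$. To a quartet we associate the *swap operator*
$$\Delta_{ab|cd}=(1-\tau_{ab})(1-\tau_{cd}).$$
If $f$ is bounded and changes sign under each of $\tau_{ab}$ and $\tau_{cd}$, then for every summable $\mu$,
$$\sum_x f(x)\,\Delta_{ab|cd}\,\mu(x)=4\sum_x f(x)\mu(x). \tag{2}$$

**Lemma 2.** *We have $\Delta_{ab|cd}P=\sum_e\Delta_{ab|cd}\,\mu_e$, summed over the branches of $N$ that lie on both the path from $a$ to $b$ and the path from $c$ to $d$. Consequently, if $\Delta_{q'}P\neq0$ for both alternatives $q'$ to a quartet $q$, then every tree that explains $P$ displays $q$.*

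*Proof.* If $e$ is not on the first path, then $\tau_{ab}\mu_e=\mu_e$. If it is not on the second, then $\tau_{cd}\mu_e=\mu_e$. The two swaps commute, so in either case $\Delta_{ab|cd}\,\mu_e=0$. The same holds for $\mu_0$.

In particular, $\Delta_{q'}P=0$ if some explaining tree displays $q'$ or is unresolved on its four cells. This gives the second claim. □

**Definition 2.** *An internal branch $e=A|B$ is visible if $\Delta_{ab|a'b'}\,\mu_e\ne0$ for distinct $a,a'\in A$ and distinct $b,b'\in B$. Otherwise it is erased. Let $N^*$ be $N$ with its erased branches contracted.*

By symmetry, the choice of the four cells does not matter. The next lemma justifies the word "erased": the mutations on such a branch can be imitated exactly by mutations private to single cells.

**Lemma 3.** *Let $\mu\ge0$ be a function on $\Sigma^X$ with $\Delta_q\mu=0$ for every quartet $q$. Then $\mu=\sum_{i\in X}\nu_i$, where each $\nu_i$ is nonnegative and $\{i\}$-symmetric.*

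*Proof.* Write $X=\{1,\dots,n\}$. We work separately on each orbit of the symmetric group $S_n$ in $\Sigma^X$. Fix $y$ in the orbit and set $F(\pi)=\mu(y\circ\pi)$ for $\pi\in S_n$.

Consider the functions on $S_n$ annihilated by right multiplication with every $(1-\tau_{ab})(1-\tau_{cd})$. They include $F$. They form a two-sided ideal of the group algebra, because the set of these products is closed under conjugation. The ideal is therefore the sum of the blocks of those irreducible representations $S^\kappa$ on which $(1-\tau_{12})(1-\tau_{34})$ acts as zero.

One quarter of this element is the projection onto the vectors that change sign under both transpositions. By Young's rule, twisted by the sign character, its rank on $S^\kappa$ is the Kostka number $K_{\kappa',(2,2,1^{n-4})}$, where $\kappa'$ is the conjugate partition. This number is positive exactly when $\kappa'$ dominates $(2,2,1^{n-4})$ (see Sagan 2001). Dominance fails only for $\kappa=(n)$ and $\kappa=(n-1,1)$. These two blocks are spanned by the indicators $\mathbf 1[\pi(i)=j]$, so
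$$F(\pi)=\sum_i w(i,\pi(i))$$
for some real matrix $w$.

Since $F\ge0$, we may take $w\ge0$, as observed by Ellis et al. (2011, Theorem 28). Indeed, duality for the assignment problem gives numbers $u_i,v_j$ with $w(i,j)\ge u_i+v_j$ and $\sum u_i+\sum v_j=\min F$. Replace $w(i,j)$ by $w(i,j)-u_i-v_j+(\min F)/n$.

Finally, fix $x$ in the orbit and average over all $\pi$ with $y\circ\pi=x$. This gives $\mu(x)=\sum_i\nu_i(x)$, where $\nu_i(x)$ is the mean of $w(i,j)$ over those $j$ with $y_j=x_i$. This value depends only on the orbit and on $x_i$, so $\nu_i$ is $\{i\}$-symmetric. □

**Theorem 1.** *Suppose that $N$ explains $P$ under unbiased errors. Then a tree explains $P$ under unbiased errors if and only if it refines $N^*$. In particular, $N^*$ is determined by $P$.*

*Proof.* Let $e$ be erased. Then $\Delta_{ab|cd}\,\mu_e=0$ for every quartet. This follows from Definition 2 if $e$ separates both pairs, and from symmetry otherwise. Decompose $\mu_e$ by Lemma 3, and add each $\nu_i$ to the term $p_{\{i\}}Q_{\{i\}}$. Doing this for all erased branches shows that $N^*$ explains $P$. So does every refinement, with probability zero on its additional branches.

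Conversely, let $T$ explain $P$. Let $aa'|bb'$ be a short quartet of $N^*$, with middle branch $e$. In $N$, its middle path consists of $e$ and erased branches. By Lemma 2,
$$\Delta_{q'}P=\Delta_{q'}\mu_e\neq0\qquad\text{for }q'=ab|a'b'\text{ and }q'=ab'|a'b. \tag{3}$$
Hence $T$ displays $aa'|bb'$. By Lemma 1, $T$ displays every quartet of $N^*$, so it has every branch of $N^*$. □

Erasure requires that almost all information about a branch be destroyed.

**Corollary 1.** *Let $e=A|B$ be an internal branch with $p_A+p_B>0$, and let $s=\min(|A|,|B|)$. Then $e$ is visible if a column drawn from $\mu_e/(p_A+p_B)$ satisfies either of the following conditions.*

*(a) Given some hidden variable, its entries are independent, with one distribution $G_A$ on $A$ and one distribution $G_B$ on $B$, and $G_A\ne G_B$ with positive probability.*

*(b) Some rule that commutes with relabeling the cells guesses $A|B$ from the column with probability greater than $1/\binom{n-1}{s-1}$.*

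*Proof.* (a) The function
$$\mathbf 1[x_a=x_{a'}]+\mathbf 1[x_b=x_{b'}]-\mathbf 1[x_a=x_{b'}]-\mathbf 1[x_b=x_{a'}]$$
changes sign under $\tau_{ab}$ and $\tau_{a'b'}$. Its mean is $\mathbb E\|G_A-G_B\|_2^2>0$. Now use (2).

(b) If $e$ is erased, Lemma 3 makes the column's distribution a mixture of $\{i\}$-symmetric distributions. Under each, all images of $A|B$ by permutations fixing $i$ are equally likely guesses. There are at least $\binom{n-1}{s-1}$ such images. □

Part (a) covers IS+UEM with $\alpha+\beta\neq1$. It also covers uncalled read counts with unknown, locus-specific distributions. The next example shows why, in general, the other $n-4$ cells must stay in view.

**Example 1.** Let $\Sigma=\{0,1\}$, $2\le|A|\le n-2$ and $0<\epsilon\le1$, and put
$$P(x)=2^{-n}\big(1+\epsilon(-1)^{\sum_{i\in A}x_i}\big).$$
This distribution is $A$-symmetric. The branch $A|X\setminus A$ is visible, because distinct parity functions are linearly independent. Yet the entries of any fewer than $|A|$ cells are independent fair coins.

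## 4 Anomalous quartets under dependent errors

We now ask when it suffices to count quartets. Let $\Sigma=\{0,1,?\}$. A column *implies* $ab|cd$ if one pair reads 1 and the other reads 0, and $\mathbb P(ab|cd)$ is the probability of this event. An MQSS is a binary tree that maximizes the number of implied quartets it displays, summed over columns. A quartet is *anomalous* if it is more probable than the quartet that $N$ displays on the same cells.

Let $\varphi_{ab,cd}(x)=(x_a-x_b)(x_c-x_d)$, taken to be zero if any of the four entries is missing. It equals $1$ on columns implying $ac|bd$, equals $-1$ on columns implying $ad|bc$, and is zero otherwise. For a side $C$, let $\theta_C$ be the mean of $\varphi_{ab,a'b'}$ under $Q_C$, where $a,a'\in C$ and $b,b'\notin C$. Give the internal branch $e=A|B$ the signed length
$$\ell_e=p_A\theta_A+p_B\theta_B.$$

**Lemma 4.** *If $N$ is unresolved on four cells, their three quartets are equally probable. If $N$ displays $q$, then for each alternative $q'$, the difference $\mathbb P(q)-\mathbb P(q')$ is the sum of $\ell_e$ over the middle path of $q$. Hence, with probability tending to 1 as $k\to\infty$:*

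- *every MQSS refines $N$ if all $\ell_e>0$;*
- *no MQSS refines $N$ if some $\ell_e<0$.*

*Proof.* The first two claims follow from Lemma 2 and (2) with $f=\varphi$.

If all $\ell_e>0$, then the binary refinements of $N$ are exactly the trees displaying a most probable quartet on every four cells. They alone maximize the expected score.

If $\ell_e<0$, take any binary refinement and perform a nearest neighbor interchange at $e$. Each quartet that changes has middle path $e$ in $N$. So the expected score strictly increases.

There are finitely many trees, and the law of large numbers completes both cases. □

**Theorem 2.** *Let $2\le|C|\le n-2$. Suppose that $Q_C$ is obtained by drawing a $C$-symmetric binary column with marginal false positive and false negative rates $\alpha$ and $\beta$, and then hiding entries independently with probability $\gamma<1$. Put $\lambda=1-\alpha-\beta$. Then*
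$$\theta_C\ \ge\ (1-\gamma)^4\max\left\{2|\lambda|-1,\ \ \lambda^2-\frac{\beta(1-\beta)}{|C|-1}-\frac{\alpha(1-\alpha)}{n-|C|-1}\right\}. \tag{4}$$
*In particular, suppose that every internal branch has positive probability and all these $Q_C$ have this form with $|\lambda|>1/2$, where the rates may depend on $C$. Then there are no anomalous quartets, and every MQSS refines $N$ with probability tending to 1.*

*Conversely, for all $0<\alpha,\beta<1$ with $|\lambda|<1/2$, there is such a model on four cells in which the true quartet is strictly the least probable.*

*Proof.* Missingness multiplies $\theta_C$ by $(1-\gamma)^4$, so assume $\gamma=0$. Let $i$ count false negatives among $a,a'$, and let $j$ count false positives among $b,b'$. Then $\mathbb Ei=2\beta$ and $\mathbb Ej=2\alpha$. By symmetry, the conditional mean of $\varphi_{ab,a'b'}$ is
$$g(i,j)=\begin{cases}1&\text{if }i=j\in\{0,2\},\\ -1/2&\text{if }i=j=1,\\ 0&\text{if }i\ne j.\end{cases}$$
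In all nine cases, $g(i,j)\ge1-i-j$ and $g(i,j)\ge i+j-3$. Taking expectations gives $\theta_C\ge2|\lambda|-1$.

For the second bound, let $u$ and $v$ be the fractions of carriers and non-carriers that read 1. Given $u$ and $v$, the ones are placed uniformly within each group. Therefore
$$\theta_C=\mathbb E\left[(u-v)^2-\frac{u(1-u)}{|C|-1}-\frac{v(1-v)}{n-|C|-1}\right].$$
The expression in brackets is convex, $\mathbb Eu=1-\beta$, and $\mathbb Ev=\alpha$. Jensen's inequality completes (4), and Lemma 4 gives the stated consequence.

For the converse, the hypotheses say that $(2\beta,2\alpha)$ lies in the interior of the hexagon whose vertices are the six pairs $(i,j)$ with $i\neq j$. It is therefore the mean of a distribution on these vertices and the center $(1,1)$ that gives the center some weight $t>0$. Let every mutation have carriers $\{a,a'\}$. Draw $(i,j)$ from this distribution, and flip $i$ carriers and $j$ non-carriers chosen uniformly. The marginal rates are $\alpha$ and $\beta$, while $\theta_{\{a,a'\}}=-t/2<0$. □

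Under independence, $\theta_C=(1-\gamma)^4\lambda^2$ (Han and Molloy 2023). Dependence thus widens the bad set of rates from the line $\alpha+\beta=1$ to the strip between $1/2$ and $3/2$. At the rates $\alpha=0.001$, $\beta=0.2$ and $\gamma=0.05$ that they discuss, no dependence can lower $\theta_C$ from $0.52$ to below $0.48$. The second bound in (4) shows that when both sides of a branch are large, independence is nearly the *worst* case.

In the counterexample, the branch is visible because $\ell_e\neq0$. MQSS is misled although the tree is identifiable.

## 5 Phylogeny Estimation from Swaps

We now turn Theorem 1 into an estimator. A *witness* against $q=ab|cd$ is a function $f:\Sigma^X\to\{-1,0,1\}$ that changes sign under each of $\tau_{ab}$ and $\tau_{cd}$. It may depend on the whole column.

**Definition 3 (swap estimator).** *Fix $\delta\in(0,1)$. Before seeing the data, choose for each quartet a finite or countable list of witnesses, with costs satisfying $\sum_f e^{-c(f)}\le1$. Put $h_f=c(f)+\log(n^4/\delta)$.*

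1. *Reject a quartet if one of its witnesses satisfies $\big(\sum_jf(D_j)\big)^2>2h_f\sum_jf(D_j)^2$.*
2. *Accept each quartet whose two alternatives are rejected. Close the accepted set under rule (1).*
3. *If two accepted quartets have the same four cells, return the star. Otherwise return the tree whose internal branches are the bipartitions across which every quartet is accepted.*

Step 1 is a sign test. Step 3 is the $Q^*$ construction (Berry and Gascuel 2000). It yields a tree because two incompatible bipartitions would give two quartets on the same four cells.

**Lemma 5.** *With probability at least $1-\delta$, both of the following hold.*

*(a) No quartet with $\Delta_qP=0$ is rejected.*

*(b) Every quartet with a listed witness satisfying $k(\mathbb Ef)^2\ge16h_f\,\mathbb Ef^2>0$ is rejected.*

*Proof.* Write $S=\sum_jf(D_j)$ and $V=\sum_jf(D_j)^2$. There are at most $n^4/8$ quartets.

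If $\Delta_qP=0$, then $\mathbb Ef=0$ by (2). Given $V$, the variable $S$ is then a sum of $V$ independent fair signs. Hoeffding's inequality bounds the rejection probability by $2e^{-h_f}$. Summing over witnesses and quartets, (a) fails with probability at most $\delta/4$.

For (b), fix one such witness for each quartet concerned. Put $\eta=|\mathbb Ef|$ and $v=\mathbb Ef^2\ge\eta$. Bernstein's and Chernoff's inequalities give
$$\mathbb P(|S|\le k\eta/2)\le e^{-3k\eta^2/(32v)}\le e^{-h_f},\qquad \mathbb P(V\ge2kv)\le e^{-kv/3}\le e^{-h_f}.$$
Outside these events, $S^2>k^2\eta^2/4\ge4kvh_f>2h_fV$. So (b) fails with probability at most $\delta/4$. □

**Theorem 3.** *Suppose that $N$ explains $P$ under unbiased errors.*

*(a) For any lists and any $k$, with probability at least $1-\delta$, every branch returned belongs to $N^*$.*

*(b) There are lists, depending only on $X$ and $\Sigma$, for which the estimator with $\delta=1/k$ returns exactly $N^*$ with probability tending to 1.*

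*(c) Suppose that $|\Sigma|=d$ is finite and some branch is visible. Let $\varepsilon$ be the least value of $\|\Delta_{ab|a'b'}\mu_e\|_1$ over visible branches. There are lists, depending only on $X$ and $\Sigma$, for which*
$$k=O\big((d^4n^{2d-2}+\log(1/\delta))/\varepsilon^2\big)$$
*mutations suffice to return $N^*$ with probability at least $1-\delta$.*

*Proof.* Work on the event of Lemma 5. The tree $N^*$ explains $P$, so by Lemmas 1 and 2 it displays every accepted quartet. This proves (a). By Lemma 1, the output equals $N^*$ once both alternatives $q'$ to each short quartet of $N^*$ are rejected. These alternatives satisfy (3).

For (b), list the witnesses $\Delta_{q'}\mathbf 1_x$ for all $x\in\Sigma^X$, with any admissible finite costs. Their means are the values $\Delta_{q'}P(x)$, and one of these is nonzero. For that witness $h_f=O(\log k)$, so Lemma 5(b) applies when $k$ is large.

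For (c), the witness $f=\operatorname{sign}(\Delta_{q'}\mu_e)$ has mean at least $\varepsilon/4$, by (2) and (3). It depends only on the four entries and on the symbol counts in the rest of $A$ and the rest of $B$. Over all choices of $A|B$, there are at most $2^n3^{d^4n^{2d-2}}$ witnesses of this form. List them all at equal cost and apply Lemma 5(b). □

One might expect such generality to waste data when the errors really are independent. We now show that the loss can be merely logarithmic.

Fix IS+UEM rates $0<\alpha,\beta<1$ and $0\le\gamma<1$, with $\alpha+\beta\ne1$. Let $r=F_1/F_0$, with $r(?)=1$, and define
$$\Lambda=\max_\sigma\max\{r(\sigma),1/r(\sigma)\},\qquad\rho=\sum_\sigma\sqrt{F_0(\sigma)F_1(\sigma)}<1.$$
For $Y_1,\dots,Y_s$ i.i.d. from $F_1$, put
$$\psi(p,s)=\mathbb E\min\{1,\ p\,r(Y_1)\cdots r(Y_s)\}.$$
This measures how well a mutation carried by $s$ cells stands out from noise when its prior probability is $p$.

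**Theorem 4.** *Let $0<p\le1/2$, $s\ge2$, $m=\lceil\log(2\Lambda/p)/\log(1/\rho)\rceil$, and $n\ge s+m+2$. Consider all IS+UEM models on $n$ cells with the rates above and a designated side $A$ such that $|A|=s$, $p_A=p$, and $p_C\le p$ whenever $2\le|C|\le n-2$. Put $B=X\setminus A$.*

*(a) There are lists, depending only on $X$, for which the swap estimator returns $A|B$ and no false branch with probability at least $1-\delta$ whenever*
$$k\ \ge\ K\,\frac{\log^3(1/p)\,\log(n/\delta)}{p\,\psi(p,s)}.$$
*The constant $K$ depends only on $\alpha,\beta,\gamma$.*

*(b) Any method that returns a tree containing $A|B$ with probability at least $3/4$ in all these models needs*
$$k\ \ge\ \frac1{32\Lambda\,p\,\psi(p,s)},$$
*even if it knows $\alpha,\beta,\gamma,p$ and $s$.*

*Proof.* For a set $U$ of cells, write $L_U(x)=\prod_{i\in U}r(x_i)$. Let $\mathbb P_0$ and $\mathbb P_1$ refer to columns with i.i.d. entries from $F_0$ and $F_1$, respectively. If $|U|=m$, Markov's inequality applied to $L_U^{1/2}$ and $L_U^{-1/2}$ gives
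$$\mathbb P_0(L_U>1)\le\rho^m,\qquad\mathbb P_1(L_U\le t)\le\sqrt t\,\rho^m,\qquad\text{where }\rho^m\le\frac p{2\Lambda}. \tag{5}$$

For (a), fix distinct $a,a'\in A$ and distinct $b,b'\in B$. We construct a witness against $ab|a'b'$ that uses other cells to select the relevant columns.

**Choosing the other cells.** Put $s'=\min(s-2,m)$. Remove the branch $A|B$, and root the component containing $A$ at its endpoint. Repeatedly delete the root of a subtree that is not a single leaf, keeping its child subtrees, until there are at least $s'+2$ subtrees. This takes at most $m+1$ deletions. Form $U$ by taking one cell from each of $s'$ subtrees containing neither $a$ nor $a'$. In the same way, form $W\subseteq B\setminus\{b,b'\}$ with $|W|=m$.

Call a branch *near* if it lies directly above a deleted vertex, counting $A|B$ itself. There are at most $2m+1$ near branches, all internal. Every other branch has a side contained in one of the final subtrees. Hence every side of $N$, apart from at most $4m+2$ near sides, either contains at most one cell of $U\cup W$ or omits at most one.

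**Choosing a threshold.** Let $t\in(0,1]$ maximize $t\,\mathbb P_1(pL_U\ge t)$. Write $z=\mathbb P_1(pL_U\ge t)$ and $Z=tz$. Since $\mathbb P_1(L_U<1/2)\le1/2$, we have $Z\ge p/4$. Therefore
$$\psi(p,s')=\int_0^1\mathbb P_1(pL_U\ge w)\,dw\le\int_0^1\min(1,Z/w)\,dw\le Z\big(1+\log(4/p)\big).$$
If $s'=s-2$, then $\psi(p,s)\le\Lambda^2\psi(p,s')$. If $s'=m$, then $\psi(p,s')\ge1/2$ by (5). In both cases,
$$Z\ \ge\ \frac{\psi(p,s)}{2\Lambda^2\big(1+\log(4/p)\big)}. \tag{6}$$
Our witness is
$$f=\varphi_{ab,a'b'}\cdot\mathbf 1[pL_U\ge t]\cdot\mathbf 1[L_W\le1].$$
Its three factors are independent under each $Q_C$.

**Its mean.** Put $\theta=(1-\gamma)^4(1-\alpha-\beta)^2$. Under $Q_C$, the first factor has mean $\theta$ if $C$ separates $a,a'$ from $b,b'$. It has mean zero for every other side of $N$. Keeping only $C=A$ and using (5), we get
$$\mathbb Ef\ge\theta pz/2.$$

**Its second moment.** A likelihood ratio is stochastically larger under $F_1$ than under $F_0$. So $Q_C(pL_U\ge t)\le z$ for every $C$. There are three contributions to $\mathbb Ef^2$.

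- The near sides contribute at most $(4m+2)pz$.
- If $C$ omits at most one cell of $U\cup W$, then $Q_C(L_W\le1)\le\Lambda\,\mathbb P_1(L_W\le1)\le p$. These sides contribute at most $pz$.
- If $C$ contains at most one cell of $U\cup W$, then $Q_C(pL_U\ge t)\le\Lambda\,\mathbb P_0(pL_U\ge t)\le\Lambda pz/t$. These sides contribute at most $\Lambda pz/t$.

Thus $\mathbb Ef^2\le(4m+3+\Lambda)pz/t$, and
$$\frac{(\mathbb Ef)^2}{\mathbb Ef^2}\ \ge\ \frac{\theta^2pZ}{4(4m+3+\Lambda)}. \tag{7}$$

**Its cost.** Each indicator in $f$ says that the pair (number of zeros, number of ones), counted in a set of at most $m$ cells, lies in a half-plane. There are at most $n^{2m}$ choices of the two sets. Half-planes cut at most $(m+1)^4\le n^4$ subsets from $\{0,\dots,m\}^2$. So there are at most $n^{2m+8}$ witnesses of this form.

List them for every $m=1,\dots,n-1$, at cost $(2m+9)\log n$. These lists depend only on $X$, and our witness has $h_f=O(\log(1/p)\log(n/\delta))$.

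By (6) and (7), the stated bound on $k$ meets the condition of Lemma 5(b). Since $a,a',b,b'$ were arbitrary, both alternatives to every quartet across $A|B$ are rejected. On the same event, all accepted quartets are displayed by $N$. This proves (a).

**The lower bound.** Obtain $A'$ from $A$ by exchanging one cell with a cell of $B$. No tree has both $A|B$ and $A'|X\setminus A'$. Put
$$R=\frac{1-p}{n}\sum_{i\in X}Q_{\{i\}},\qquad P=R+pQ_A,\qquad P'=R+pQ_{A'}.$$
Both models are in the class. Pointwise, $R\ge\mathbb P_0/(2\Lambda)$ and $Q_A=L_A\mathbb P_0$. Hence
$$\sum_x\big(\sqrt P-\sqrt R\big)^2\le\sum_x\min\left\{pQ_A,\frac{p^2Q_A^2}{R}\right\}\le2\Lambda\,p\,\psi(p,s).$$
The same bound holds for $P'$, so $H^2:=\sum_x(\sqrt P-\sqrt{P'})^2\le8\Lambda p\,\psi(p,s)$.

The total variation distance between $k$ independent columns from the two models is at most $\sqrt{kH^2}$. Success with probability $3/4$ in both requires this distance to be at least $1/2$, which proves (b). □

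The last calculation is the usual Hellinger bound for sparse mixtures (Cai and Wu 2014). Together, the two bounds show how extra cells substitute for mutations.

**Corollary 2.** *In the setting of Theorem 4, let $I=\mathbb E\log r(Y_1)$, fix $0<\eta<1$, and let $p\to0$.*

- *If $s$ is bounded, then $\Omega(p^{-2})$ mutations are necessary.*
- *If $s\le(1-\eta)\log(1/p)/I$, then $\Omega(p^{-1-c})$ are necessary, for some $c>0$.*
- *If $s\ge(1+\eta)\log(1/p)/I$, then $O(p^{-1}\log^3(1/p)\log(n/\delta))$ suffice.*

*Proof.* The first claim follows from $\psi\le p\Lambda^s$. For the second, choose $t\in(0,1)$ so small that $\log\mathbb E\,r(Y_1)^t\le(1+\eta)tI$. Then
$$\psi\le p^t\big(\mathbb E\,r(Y_1)^t\big)^s\le p^{t\eta^2}.$$
In the third case, $\psi\to1$ by the law of large numbers. □

For example, take a binary tree with equal mutation probabilities on its edges, so that $p$ is of order $1/n$. Applying Hoeffding's inequality to quartet counts, as Shekhar et al. (2018) do under the coalescent, guarantees recovery from $O(n^2\log n)$ mutations. The swap estimator recovers every branch with at least $K'\log n$ cells on each side from $O(n\log^4n)$ mutations, where $K'$ depends on the error rates.

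## 6 Discussion

The two assumptions in the UEM model do different work. Unbiasedness alone makes every unerased branch identifiable. Independence ensures that the signal in quartet counts points the right way. Even for that purpose it is unnecessary when $\alpha+\beta<1/2$ and missingness is independent. The contrast with triplets also has a simple explanation in this setting. A distribution is $C$-symmetric exactly when it is $(X\setminus C)$-symmetric, so unbiasedness alone says nothing about the root.

Han and Molloy (2023) suggested that sampling more cells around a branch might compensate for having few mutations. Corollary 2 makes this precise for the models of Theorem 4. About $\log(1/p)/I$ cells in a clade are necessary and sufficient to bring the requirement from quadratic to nearly linear in $1/p$.

Our results have three main limits. First, they do not cover errors tied to particular cells, doublets, or mutation losses, all of which can break the symmetry. Second, the imitation in Lemma 3 uses the freedom to let the error distribution depend on the carrier set. In a narrower error model, some erased branches could remain identifiable. The guarantees for visible branches hold in every such submodel.

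Third, the estimator is not generally fast. With the single witness $\varphi$ it runs in polynomial time. The lists of Theorem 4, cut off at a chosen $m$, take time $n^{O(m)}k$, and the lists of Theorem 3 are at least exponentially long. Some such cost may be unavoidable, since finding $A$ in Example 1 is the problem of learning parity with noise, for which no polynomial-time algorithm is known (see Blum et al. 2003). We leave open whether the rate in Theorem 4 can be attained in polynomial time when the tree is binary.
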